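# How many weak experiments does it take to validate a proxy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active multiple testing, every hypothesis comes with a cheap, untrusted proxy, and an expensive experiment is run on only some of them. We determine how many experiments are needed to certify discoveries that were never tested. We assume that the experimental noise has a known form and is independent across hypotheses and of the proxies. For any dominated experiment, we give finite-sample upper and lower bounds in terms of one score, the *certifiable local false discovery rate*.

We then solve the case of unit-variance Gaussian experiments, point nulls, and i.i.d. proxy–effect pairs whose effects have scale $\delta\to0$ and finite moments. No single experiment has any power here. Barring ties, the budget needed to discover a given fraction of the hypotheses with false discovery rate (FDR) at most $\alpha$ has a threshold at $\delta^{-4r}$. The integer $r$ is the first degree, if there is one, at which an average of Christoffel functions of the effect given the proxy falls below $\alpha$. One procedure attains the threshold without knowing $\delta$, $r$ or the effect distribution. We also find the exact leading constant when the false discovery proportion is controlled with probability tending to one and the budget is a vanishing fraction of the hypotheses. In contrast, procedures that are valid for arbitrary independent p-values fail with every budget $\exp(o(\delta^{-2}))$.

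## 1 Introduction

A scientist who screens many hypotheses usually has a cheap prediction for each of them, but can afford a trustworthy experiment for only a few. Xu, Wang, Wasserman, Roeder and Ramdas (2025) formalized this as *active* multiple testing. Their aim was valid inference for all hypotheses, including those never tested directly. They left open how the proxy should be chosen to maximize power.

Their active p-values and e-values treat one hypothesis at a time, so the evidence for a discovery must come from its own experiment. Yet the trustworthy experiment is often much noisier than the proxy. It may be too noisy to establish any single effect, even when the proxy predicts every effect well. Can many such experiments together validate the proxy, and if so, how many are needed?

**Outline.** The rest of this section states the setting and the main results. Section 2 characterizes the discovery sets that a budget can certify in a general experiment. Section 3 finds the required budget for weak Gaussian experiments and identifies which proxies are valuable. Section 4 shows what is lost without our assumptions. Longer proofs are in Appendix A.

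### 1.1 Setting and main results

Hypothesis $i\in[K]$ states that $\theta_i\in\Theta_0\subset\Theta$. The proxy data $\mathbf X=(X_1,\dots,X_K)$ are free. Querying hypothesis $i$ reveals $Z_i$.

**Assumption 1.** Given $\mathbf X$ and $\boldsymbol\theta$, the $Z_i$ are independent with $Z_i\sim P_{\theta_i}$. The family $(P_\theta)$ is known and has jointly measurable densities with respect to a probability measure $\mu$.

Nothing is assumed about how $\mathbf X$ relates to $\boldsymbol\theta$. A *procedure* sees $\mathbf X$, queries each hypothesis at most once, and outputs a discovery set $\mathcal R$. It may be adaptive and randomized. Let $\mathrm{FDP}$ be the fraction of $\mathcal R$ that is null, or $0$ if $\mathcal R$ is empty. Each of the following must hold for every fixed $(\mathbf X,\boldsymbol\theta)$.

- The procedure has *budget* $n\ge1$ if its expected number of queries is at most $n$.
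- It *controls the FDR* at level $\alpha\in(0,1)$ if $\mathbb E[\mathrm{FDP}]\le\alpha$.
- It is *$(\alpha,\eta)$-valid* if $\mathbb P(\mathrm{FDP}>\alpha)\le\eta$.

Our sharpest results measure power in the following model. Error control never depends on the distribution of the effects or the proxies.

**Weak-experiment model.** Here $P_\theta=N(\theta,1)$, $\Theta_0=\{0\}$ and $\theta_i=\delta\vartheta_i$. The pairs $(X_i,\vartheta_i)$ are i.i.d. from a fixed law under which $\vartheta$ has all moments finite. We let $\delta\to0$ and $K\to\infty$. We take $X_i\in[0,1]$, which covers any standard Borel proxy after relabeling.

Let $H_x$ be the law of $\vartheta$ given $X=x$. The *Christoffel function* of a law $H$, evaluated at zero, is
$$\Lambda_r(H)=\min\Big\{\int p^2\,dH:\ p\text{ a real polynomial},\ \deg p\le r,\ p(0)=1\Big\}.$$
For a random variable $L\in[0,1]$ with quantile function $F_L^{-1}$, write $\overline L(v)=v^{-1}\int_0^vF_L^{-1}$ for the mean of its lowest fraction $v$. Let $\tau_r(v)$ be this mean for $L=\Lambda_r(H_X)$. Then $1=\tau_0(v)\ge\tau_1(v)\ge\cdots$.

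Fix $v\in(0,1)$. Say that a sequence of procedures *succeeds* if $\mathbb P(|\mathcal R|\ge vK)\to1$. Suppose that
$$\tau_r(v)<\alpha<\tau_{r-1}(v)\tag{1}$$
for some $r\ge1$. We prove the following in the weak-experiment model.

1. With FDR control, success is possible if $\delta^{-4r}\ll n\le K$ and impossible if $n\ll\delta^{-4r}$ (Theorem 3).
2. For $(\alpha,\eta)$-validity with $\eta\to0$, the smallest budget that allows success is asymptotically
$$n^*=\frac{2\,(2r)!}{u_*^2}\cdot\frac{\log(1/\eta)}{\delta^{4r}},\tag{2}$$
provided $n^*=o(K)$. The constant $u_*$ solves an explicit equation (Theorem 4).
3. If a procedure's FDR guarantee uses only the null law of the $Z_i$, it cannot succeed with $\log n=o(\delta^{-2})$ (Proposition 1).

These budgets do not grow with $K$.

### 1.2 Motivating applications

Our model idealizes situations in which the precision available for each hypothesis is capped.

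1. *Confounded and deconfounded estimates.* In the CRISPR screen of Xu et al. (2025), the proxy comes from least squares and the true statistic from proximal two-stage least squares. The latter is noisy when the negative controls are weak.
2. *Observational studies followed by small trials.* A large database suggests many effects, and each can be checked only by a small randomized study.
3. *Surrogates for long-term outcomes.* A short-term metric is measured precisely, while the long-term effect is small relative to its standard error (Bibaut et al., 2024).

**Related work.** Kuang, Gang and Xia (2025) optimize active statistics within a class of per-hypothesis constructions and enforce an exact budget. Their procedures fall under Proposition 1, as do those of Xu et al. (2025). Both papers need fewer assumptions than we do. When a query reveals the true label, untested candidates can be certified by conformal selection (Jin and Candès, 2023; Polat et al., 2026). Zrnic and Candès (2024) choose which labels to collect for estimating a population parameter. Lin et al. (2026) sample each hypothesis repeatedly, which our setting does not allow.

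The closest result on weak experiments is due to Brennan, Korlakai Vinayak and Jamieson (2020). Without proxies, they show that order $\delta^{-4}$ observations are necessary and sufficient to estimate the non-null fraction of a two-point effect distribution within a constant factor. This corresponds to $r=1$. To our knowledge, the higher thresholds, their exact constants, and the characterization over all adaptive query rules are new.

Several of our tools are borrowed:

- The duality between two-point lower bounds and linear statistics is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Designing experiments against a least favorable alternative goes back to Chernoff (1959).
- Moment matching for Gaussian mixtures appears in Lepski et al. (1999), Cai and Low (2011), and Bandeira et al. (2020).
- The Christoffel function is classically the largest atom compatible with given moments (Akhiezer, 1965). Armstrong et al. (2022) use moment constraints for empirical Bayes intervals.
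- Algorithm 2 combines Fourier statistics (Jin, 2008) with optimization over a confidence set for the effect distribution (Brennan et al., 2020; Ignatiadis and Wager, 2022).

## 2 The discoveries that a budget can certify

This section uses only Assumption 1. Fix $\mathbf X$, and suppose the scientist turns it into a predictive distribution $G_i$ for each $\theta_i$. Let $\mathbb P_G$ denote the law under which the $\theta_i\sim G_i$ are independent. We measure power under $\mathbb P_G$, but require validity however wrong the $G_i$ are.

### 2.1 The certifiable local false discovery rate

For a distribution $\nu$ on $\Theta$, let $M_\nu=\int P_\theta\,d\nu(\theta)$. For laws $M,M'$ with densities $m,m'$ and for $s\in(0,1/2]$, define
$$D_s(M,M')=\frac1s\Big(1-\int m^{1-s}(m')^{s}\,d\mu\Big).$$
This divergence is jointly convex. It increases to $\mathrm{KL}(M,M')$ as $s\downarrow0$. Also, $D_{1/2}=\int(\sqrt m-\sqrt{m'})^2d\mu$, so the total variation distance satisfies $\mathrm{TV}\le\sqrt{D_{1/2}}$.

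**Definition 1.** The *certifiable local false discovery rate* of $G$ at radius $\varepsilon$ is
$$\ell_s(\varepsilon;G)=\sup\{\nu(\Theta_0):D_s(M_G,M_\nu)\le\varepsilon\},\qquad \ell_0=\inf_{s>0}\ell_s .$$

The usual local false discovery rate is $G(\Theta_0)$. The certifiable version is the largest null probability among all explanations that predict nearly the same experimental outcome. Note that $\mathrm{KL}(M_G,M_\nu)\le\varepsilon$ implies $\nu(\Theta_0)\le\ell_0(\varepsilon;G)$.

### 2.2 A procedure that certifies a set of hypotheses

The next lemma, proved in Appendix A.1, supplies a query weight $w$ and a test function $\psi$.

**Lemma 1.** *Let $s\in(0,1/2]$, $t=s/(1-s)$ and $\varepsilon,\kappa>0$. The function $\ell_s(\cdot\,;G)$ is concave, and its right derivative $w$ at $\varepsilon$ lies in $[0,1/\varepsilon]$. There is a function $\psi$, bounded away from $0$ and $\infty$, such that for every $\theta\in\Theta$,*
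$$\mathbf 1\{\theta\in\Theta_0\}+w\big(\mathbb E_\theta[\psi(Z)]-1\big)\le b:=\ell_s(\varepsilon;G)-w\varepsilon+wA+\kappa,\tag{3}$$
*where $A=\big(1-\int\psi^{-t}dM_G\big)/t$.*

> **Algorithm 1.** *Input:* a set $S\subseteq[K]$ chosen from the proxies, the $G_i$, a budget $n$, a level $\alpha$, tolerances $\eta,\beta\in(0,1)$, and $s\in(0,1/2]$.
>
> 1. Set $t=s/(1-s)$ and $\varepsilon=\big(\log(1/\eta)+t^{-1}\log(1/\beta)\big)/n$.
> 2. For $i\in S$, obtain $w_i,\psi_i,A_i,b_i$ from Lemma 1 with $\kappa=1/K$.
> 3. Set $W=\sum_{i\in S}w_i$ and $\lambda=n\varepsilon/(n+\varepsilon W)$.
> 4. Query each $i\in S$ independently with probability $\lambda w_i$. Let $Y$ be the sum of $\log\psi_i(Z_i)$ over the queried $i$.
> 5. Set $\widehat V=\sum_{i\in S}b_i+(\log(1/\eta)-Y)/\lambda$. Output $S$ if $\widehat V\le\alpha|S|$, and $\emptyset$ otherwise.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has budget $n$ and is $(\alpha,\eta)$-valid. It outputs $S$ with $\mathbb P_G$-probability at least $1-\beta$ whenever*
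$$\sum_{i\in S}\ell_s(\varepsilon;G_i)+n+1\le\alpha|S|.$$

*Proof.* Since $\lambda\le\varepsilon$, each $\lambda w_i$ is at most $1$. The expected number of queries is $\lambda W\le n$.

Fix $\boldsymbol\theta$, and let $V$ be the number of nulls in $S$. By independence, $1+x\le e^x$ and (3),
$$\mathbb E[e^Y]=\prod_{i\in S}\big(1+\lambda w_i(\mathbb E_{\theta_i}[\psi_i]-1)\big)\le\exp\Big(\lambda\sum_{i\in S}b_i-\lambda V\Big).$$
Markov's inequality gives $\mathbb P(\widehat V<V)\le\eta$. The FDP exceeds $\alpha$ only if $\widehat V\le\alpha|S|<V$, which proves validity.

For power, we have
$$\mathbb E_G[e^{-tY}]=\prod_{i\in S}(1-t\lambda w_iA_i)\le\exp\Big(-t\lambda\sum_{i\in S}w_iA_i\Big).$$
Hence $Y\ge\lambda\sum_{i\in S} w_iA_i-t^{-1}\log(1/\beta)$ with probability at least $1-\beta$. On this event,
$$\widehat V\le\sum_{i\in S}\ell_s(\varepsilon;G_i)-\varepsilon W+1+\frac{n\varepsilon}\lambda=\sum_{i\in S}\ell_s(\varepsilon;G_i)+n+1.\qquad\square$$

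### 2.3 A converse for adaptive procedures

The *transcript* of a procedure consists of its random seed, its queries and their answers.

**Lemma 2.** *Suppose $D_s(M_{G_i},M_{\nu_i})\le\varepsilon$ for all $i$. For any procedure with budget $n$, the laws of the transcript under $\mathbb P_G$ and $\mathbb P_\nu$ have $D_s$-divergence at most $n\varepsilon$.*

*Proof.* Let $N$ be the number of queries. Under $\mathbb P_G$, the answer to a new query $i$ has law $M_{G_i}$ given the past, and similarly under $\mathbb P_\nu$. Let $L_k$ be the likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_G$ for the first $k\wedge N$ answers. The event $\{N\ge k\}$ is decided before the $k$th answer. Using $x^s\le1-s+sx$, we get
$$\mathbb E_G[L_{k-1}^s-L_k^s]\le s\varepsilon\,\mathbb E_G\big[L_{k-1}^s\mathbf 1\{N\ge k\}\big]\le s\varepsilon\big((1-s)\mathbb P_G(N\ge k)+s\,\mathbb P_\nu(N\ge k)\big).$$
Summing over $k\le K$ gives $1-\mathbb E_G[L_K^s]\le s\varepsilon n$. $\square$

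**Theorem 2.** *Under Assumption 1, consider any $(\alpha,\eta)$-valid procedure with budget $n$ and $\eta<1/2$. For $\varepsilon>0$, let $B_s$ be the event*
$$\sum_{i\in\mathcal R,\ i\text{ not queried}}\ell_s(\varepsilon;G_i)>\alpha|\mathcal R|+2 .$$
*Then*
$$\mathbb P_G(B_{1/2})\le\big(\sqrt{2\eta}+\sqrt{n\varepsilon}\big)^2,\qquad \mathbb P_G(B_0)\le\frac{n\varepsilon+\log2}{\log(1/(2\eta))}.$$

*Proof.* Fix $s>0$. Choose $\nu_i$ with $D_s(M_{G_i},M_{\nu_i})\le\varepsilon$ and $\nu_i(\Theta_0)\ge\ell_s(\varepsilon;G_i)-1/K$. Under $\mathbb P_\nu$ and given the transcript, the unqueried $\theta_i$ are still independent with laws $\nu_i$. On $B_s$, the number of unqueried false discoveries is therefore a sum of independent Bernoulli variables with mean above $\alpha|\mathcal R|+1$.

Such a sum is at least the integer part of its mean with probability at least $1/2$ (Jogdeo and Samuels, 1968). Validity thus implies $\mathbb P_\nu(B_s)\le2\eta$.

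For $s=1/2$, Lemma 2 and data processing give $\sqrt{\mathbb P_G(B_{1/2})}\le\sqrt{2\eta}+\sqrt{n\varepsilon}$.

For the second claim, let $q=\mathbb P_G(B_0)$. Since $B_0\subseteq B_s$, Lemma 2 and Hölder's inequality give
$$1-sn\varepsilon\le q^{1-s}(2\eta)^s+(1-q)^{1-s}\quad\text{for every }s\in(0,1/2].$$
Both sides equal $1$ at $s=0$. Comparing their derivatives there, and bounding the binary entropy by $\log 2$, yields $q\log(1/(2\eta))\le n\varepsilon+\log2$. $\square$

**Which score should rank the hypotheses?** Theorems 1 and 2 say that a set can be certified when its average certifiable local false discovery rate is below $\alpha$, and not otherwise. This holds up to order $n$ hypotheses and, for fixed small $\eta$ and $\beta$, a constant factor in the radius $\varepsilon\asymp1/n$. One should therefore rank by $\ell_s$ and query in proportion to its slope. This is the oracle rule of Sun and Cai (2007) with a different score.

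The radius does not depend on how many distinct $G_i$ there are. Each type of hypothesis is certified as if the whole budget had been spent on that type.

## 3 False discovery control with weak experiments

We now work in the weak-experiment model. Let $p_r$ be the coefficient of $\vartheta^r$ in a polynomial $p$. For $r\ge1$ and $u\ge0$, define
$$\Lambda_{r,u}(H)=\min\Big\{\int p^2dH+u\,p_r^2:\ \deg p\le r,\ p(0)=1\Big\}.$$
Let $\tau_{r,u}(v)$ be $\overline L(v)$ for $L=\Lambda_{r,u}(H_X)$.

Suppose $H$ has at least $r$ support points, and let $Q_0,\dots,Q_r$ be its monic orthogonal polynomials. Expanding $p$ in this basis and applying Cauchy–Schwarz gives, for $u>0$,
$$\frac1{\Lambda_{r,u}(H)}=\sum_{j<r}\frac{Q_j(0)^2}{\int Q_j^2\,dH}+\frac{Q_r(0)^2}{u+\int Q_r^2\,dH}.\tag{4}$$
If $H$ has fewer support points, a polynomial of degree below $r$ can vanish at all the nonzero ones. Then $\Lambda_{r,u}(H)=\Lambda_{r-1}(H)=H(\{0\})$.

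In both cases, $\Lambda_{r,u}$ is concave in $u$ and moves continuously from $\Lambda_r$ at $u=0$ to $\Lambda_{r-1}$ as $u\to\infty$. The function $\tau_{r,u}(v)$ is a minimum of averages of such functions, so it is also concave, continuous and nondecreasing in $u$. Under (1), there is hence a unique $u_*\in(0,\infty)$ with
$$\tau_{r,u_*}(v)=\alpha.\tag{5}$$

The key step is to identify $\Lambda_{r,u}$ as the limit of the certifiable local false discovery rate. We defer the proof to Appendix A.2.

**Lemma 3.** *Let $H$ have all moments finite, and let $G_\delta$ be the law of $\delta\vartheta$ for $\vartheta\sim H$. Fix $r\ge1$ and $u>0$, and put $c_r=2(2r)!$. The following hold as $\delta\to0$.*

*(a) If $s\in(0,1/2]$ and $\limsup\varepsilon/\delta^{4r}\le(1-s)u^2/c_r$, then $\limsup\ell_s(\varepsilon;G_\delta)\le\Lambda_{r,u}(H)$.*

*(b) If $\liminf\varepsilon/\delta^{4r}\ge u^2/c_r$, then $\liminf\ell_0(\varepsilon;G_\delta)\ge\Lambda_{r,u}(H)$.*

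### 3.1 The budget for FDR control

The threshold can be attained with no predictive distributions at all. For $a>0$, define the real, bounded functions
$$h_{j,a}(z)=(2\mathrm i a)^{-j}\sum_{k=0}^j\binom jk(-1)^k\exp\Big(\mathrm i(j-2k)az+\tfrac12(j-2k)^2a^2\Big).$$
Since $\mathbb E_\theta[e^{\mathrm i\omega Z+\omega^2/2}]=e^{\mathrm i\omega\theta}$, we have
$$\mathbb E_\theta[h_{j,a}(Z)]=\big(\sin(a\theta)/a\big)^j.\tag{6}$$
Also, $|h_{j,1}|\le e^{j^2/2}$. These functions estimate the moments of small effects, and large effects have only bounded influence on them.

Draw independent uniform variables $U_i$ on $[0,1]$ to break ties. A *cell of level $k$* is one of the $4^k$ dyadic squares of side $2^{-k}$ that partition $[0,1]^2$. We identify a cell $\mathcal C$ with the set of $i$ such that $(X_i,U_i)\in\mathcal C$.

> **Algorithm 2.** *Input:* a budget $n\le K$, a level $\alpha$, and $\eta\in(0,\alpha)$.
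>
> 1. Query each hypothesis independently with probability $\pi=n/K$.
> 2. For $1\le j,k\le n$ and each cell $\mathcal C$ of level $k$, set $y=\log(2^{j+1}8^k/\eta)$ and
> $$\widehat\mu_j(\mathcal C)=\frac1\pi\sum_{i\in\mathcal C\text{ queried}}h_{j,1}(Z_i),\qquad d_j(\mathcal C)=e^{j^2/2}\Big(\sqrt{2|\mathcal C|y/\pi}+2y/\pi\Big).$$
> 3. Let $\widehat V(\mathcal C)$ be the infimum of $|\mathcal C|+\sum_{j\ge1}\big(q_j\widehat\mu_j(\mathcal C)+|q_j|d_j(\mathcal C)\big)$ over nonnegative polynomials $q(x)=1+\sum_{1\le j\le n}q_jx^j$.
> 4. Output a largest union $\mathcal R$ of cells of one level whose values $\widehat V(\mathcal C)$ sum to at most $(\alpha-\eta)|\mathcal R|$.

**Theorem 3.** *Under Assumption 1 with $P_\theta=N(\theta,1)$ and $\Theta_0=\{0\}$, Algorithm 2 has budget $n$ and controls the FDR at level $\alpha$ in finite samples. In the weak-experiment model, the following hold for each $r\ge1$ and $v\in(0,1)$.*

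*(a) If $n\le K$, $n\delta^{4r}\to\infty$ and $\tau_r(v)<\alpha$, then Algorithm 2 succeeds for any fixed $\eta<\alpha-\tau_r(v)$.*

*(b) If $n\delta^{4r}\to0$ and $\tau_{r-1}(v)>\alpha$, then all procedures with budget $n$ that control the FDR at level $\alpha$ satisfy*
$$\limsup\mathbb P(|\mathcal R|\ge vK)\le\alpha/\tau_{r-1}(v)<1.$$

The proof is in Appendix A.4. The bound in (b) cannot be zero, because rejecting everything with probability $\alpha$ always controls the FDR.

The attainable fraction of discoveries is thus a staircase in the budget. Barring ties, it is constant throughout $\delta^{-4r}\ll n\ll\delta^{-4r-4}$.

### 3.2 The exact constant

**Theorem 4.** *In the weak-experiment model, assume (1), and define $u_*$ by (5) and $n^*$ by (2). Suppose that $\eta\to0$ and $n^*=o(K)$. For each fixed $c>0$,*
$$\sup\ \mathbb P(|\mathcal R|\ge vK)\longrightarrow\min(c,1),$$
*where the supremum is over all $(\alpha,\eta)$-valid procedures with budget $cn^*$.*

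We defer the proof to Appendix A.5. The procedure that attains the limit uses $\delta$ and the law of $(X,\vartheta)$, but it remains valid if they are wrong. The limit is linear for $c<1$ because the budget is an expectation: one can run a full study with probability close to $c$.

### 3.3 Which proxies are valuable?

For $r=1$, formula (4) reads
$$\Lambda_{1,u}(H_X)=\frac{\operatorname{Var}(\vartheta\mid X)+u}{\mathbb E[\vartheta^2\mid X]+u}.$$
When $\delta^{-4}\ll n\ll\delta^{-8}$, the optimal ranking is therefore by $|\mathbb E[\vartheta\mid X]|/\mathrm{sd}(\vartheta\mid X)$. In the two examples below, $X\in\{0,1\}$ and $v\le\mathbb P(X=1)$.

1. *The proxy equals the effect.* If $\vartheta=X$, then $r=1$ and $u_*=\alpha/(1-\alpha)$. Hence
$$n^*=\frac{4(1-\alpha)^2\log(1/\eta)}{\alpha^2\delta^4}.$$
2. *The proxy identifies the non-nulls and their signs.* Let $\vartheta=0$ when $X=0$, and let $\vartheta$ be standard exponential when $X=1$. The orthonormal Laguerre polynomials equal $\pm1$ at zero, so $\tau_r(v)=1/(r+1)$. If $1/\alpha$ is not an integer, the threshold is $\delta^{-4\lfloor1/\alpha\rfloor}$.

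Both proxies classify every hypothesis correctly. Yet at $\alpha=0.15$, their thresholds are $\delta^{-4}$ and $\delta^{-24}$. A noisy proxy has threshold $\delta^{-4}$ at this level if, for a fraction $v$ of the hypotheses, its conditional mean is nonzero and at least $2.4$ conditional standard deviations from zero. Predicting effect sizes roughly can thus be worth far more than classifying hypotheses perfectly.

## 4 The role of the assumptions

### 4.1 Procedures that use only p-values or e-values

Call a procedure *null-calibrated* if it controls the FDR at level $\alpha$ whenever, given $\mathbf X$, the $Z_i$ are independent, the null $Z_i$ are $N(0,1)$, and the others have arbitrary densities.

Given $\mathbf X$, the active p-values of Xu et al. (2025) are independent and valid. Their active version of the Benjamini–Hochberg (1995) procedure is therefore null-calibrated. So are their active e-BH and proxy-filter procedures, the procedures of Kuang et al. (2025), and AdaPT (Lei and Fithian, 2018).

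**Proposition 1.** *In the weak-experiment model, suppose $\log n=o(\delta^{-2})$. Then all null-calibrated procedures with budget $n$ satisfy $\limsup\mathbb P(|\mathcal R|\ge vK)\le\alpha$ for every $v\in(0,1)$.*

The proof is in Appendix A.6. By this measure, such procedures do no better than a coin flip, however good the proxy is.

### 4.2 Proxies that depend on the experimental noise

Some restriction on the dependence between the proxies and the noise is necessary. Let $\varphi$ be the standard normal density.

**Proposition 2.** *Suppose a procedure controls the FDR at level $\alpha$ for every $\boldsymbol\theta$ and every joint law of $(\mathbf X,\mathbf Z)$ with independent $Z_i\sim N(\theta_i,1)$. In the weak-experiment model, let $\pi_0=\mathbb P(\vartheta=0)$. Then $\pi_0\limsup\mathbb P(|\mathcal R|\ge vK)\le\alpha$ for every $v\in(0,1)$, whatever the budget.*

*Proof.* Generate $(\theta_i,Z_i)$ as in the model. Then draw $X_i$ from the model's conditional law of $X$ given $Z=Z_i$, ignoring $\theta_i$. The law of $(\mathbf X,\mathbf Z)$, and hence of $\mathcal R$, is unchanged.

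The posterior null probability of $i$ is now $\pi_0\varphi(Z_i)/m(Z_i)$, where $m$ is the marginal density of $Z_i$. Its expected distance from $\pi_0$ is at most $\int|\varphi-m|$, which tends to zero. Averaging the posterior over $\mathcal R$ gives
$$\alpha\ge\pi_0\,\mathbb P(|\mathcal R|\ge vK)-v^{-1}\int|\varphi-m|.\qquad\square$$

Known Gaussian dependence, on the other hand, can be removed by a variant of data fission (Rasines and Young, 2023; Leiner et al., 2023). Suppose the pairs $(X_i,Z_i)$ are independent and bivariate normal. Let $X_i$ have an arbitrary unknown mean, known variance $\sigma^2$, and known correlation $\rho$ with $Z_i\sim N(\theta_i,1)$. Draw independent $\xi_i\sim N(0,1)$ and set
$$X_i'=X_i+\sigma\sqrt{|\rho|}\,\xi_i,\qquad Z_i'=Z_i-\operatorname{sign}(\rho)\sqrt{|\rho|}\,\xi_i .$$
These variables are uncorrelated, hence independent, and both variances grow by the factor $1+|\rho|$. Computing $X_i'$ requires no query. After rescaling $Z_i'$, both algorithms apply to the new pairs.

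## 5 Conclusion

Experiments that are individually powerless can certify an arbitrarily large set of untested discoveries. With independent Gaussian noise and point nulls, the exponent of the required budget is set by the Christoffel function of the effect given the proxy. For high-probability control of the FDP, a regularized Christoffel function also gives the exact constant.

The results require the exact noise law and independence across hypotheses, which real screens satisfy only approximately. We have not determined the leading constant under FDR control, nor the budgets for composite nulls, although Theorems 1 and 2 apply to such nulls. It would also be useful to know how much of the staircase survives when the noise law must be estimated.

## A Proofs

### A.1 Proof of Lemma 1

Write $\ell(\cdot)=\ell_s(\cdot\,;G)$. This function is nondecreasing and takes values in $[0,1]$. It is concave on $[0,\infty)$ because $D_s(M_G,M_\nu)$ is convex in $\nu$. Hence $\ell(\varepsilon')\le\ell(\varepsilon)+w(\varepsilon'-\varepsilon)$ for all $\varepsilon'\ge0$. Taking $\varepsilon'=0$ gives $w\le1/\varepsilon$. Taking $\varepsilon'=D_s(M_G,M_\nu)$ gives
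$$\nu(\Theta_0)-wD_s(M_G,M_\nu)\le\ell(\varepsilon)-w\varepsilon\quad\text{for all }\nu.\tag{7}$$

Let $m,m'$ be the densities of $M_G,M_\nu$. For $\psi$ bounded away from $0$ and $\infty$, put
$$J(\psi,\nu)=\frac{1-\int\psi^{-t}dM_G}{t}+1-\int\psi\,dM_\nu .$$
The weighted AM–GM inequality gives $m^{1-s}(m')^s\le(1-s)m\psi^{-t}+sm'\psi$. Integrating, we obtain
$$J(\psi,\nu)\le D_s(M_G,M_\nu).\tag{8}$$

We next show that (8) is nearly attained, uniformly in $\nu$. Let $\Psi_C$ be the set of functions with values in $[1/C,C]$. Let $\psi$ be $(m/m')^{1-s}$ clipped to this interval, with $0/0=1$. Writing $I=\int m^{1-s}(m')^sd\mu$, we have
$$\int\psi\,dM_\nu\le I+C^{-1},\qquad\int\psi^{-t}dM_G\le I+C^{-t}.$$
Since $1+1/t=1/s$, it follows that $J(\psi,\nu)\ge D_s(M_G,M_\nu)-C^{-1}-C^{-t}/t$. By (7), for $C$ large enough,
$$\sup_\nu\inf_{\psi\in\Psi_C}\{\nu(\Theta_0)-wJ(\psi,\nu)\}\le\ell(\varepsilon)-w\varepsilon+\kappa .$$

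We use the following minimax theorem (Fan, 1953). If $f(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yf=\sup_y\min_xf$.

The set $\Psi_C$ is convex and weakly compact in $L^2(\mu)$. The expression in braces is affine in $\nu$. It is convex in $\psi$, and norm continuous on $\Psi_C$ by bounded convergence, so it is weakly lower semicontinuous. A single $\psi$ therefore satisfies the bound for all $\nu$. Taking $\nu$ to be a point mass gives (3). $\square$

### A.2 Proof of Lemma 3

The Hermite polynomials are defined by $e^{xz-x^2/2}=\sum_j\mathrm{He}_j(z)x^j/j!$. For $j\ge1$, $\mathrm{He}_j$ has mean $0$ and variance $j!$ under $\varphi$. Write $M=M_{G_\delta}$.

**Part (a).** Let $p$ attain $\Lambda_{r,u}(H)$, and write $p(x)^2=\sum_{j\le2r}q_jx^j$. Fix $a>0$ and set $g=\sum_jq_j\delta^{-j}h_{j,a}$. By (6),
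$$\mathbb E_\theta[g(Z)]=p\Big(\frac{\sin a\theta}{a\delta}\Big)^2\ge\mathbf 1\{\theta=0\}.$$
Thus $\nu(\{0\})\le\int g\,dM_\nu$ for every $\nu$. Since $|\sin(a\delta\vartheta)/(a\delta)|\le|\vartheta|$, dominated convergence gives $\int g\,dM\to\int p^2dH$.

Let $f=\delta^{2r}(g-\int g\,dM)$. The function $\delta^{2r}g$ converges uniformly to $p_r^2h_{2r,a}$, and $M\to N(0,1)$ in total variation. Hence $f$ is uniformly bounded, and
$$\int f^2dM\to\sigma_a^2:=p_r^4\operatorname{Var}_\varphi(h_{2r,a}).$$

Apply (8) with $\psi=1-yf$, where $y=c\delta^{2r}$ and $c>0$ is fixed. Expand $\psi^{-t}$ to second order, and use $\int f\,dM=0$ and $1+t=1/(1-s)$. Every $\nu$ with $D_s(M,M_\nu)\le\varepsilon$ then satisfies
$$y\int f\,dM_\nu\le\varepsilon+\frac{y^2}{2(1-s)}\int f^2dM+O(y^3).$$
The remainder does not depend on $\nu$. Dividing by $y\delta^{2r}$, we obtain
$$\limsup\ell_s(\varepsilon;G_\delta)\le\int p^2dH+\frac{(1-s)u^2}{c\,c_r}+\frac{c\,\sigma_a^2}{2(1-s)}.$$
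The infimum over $c$ of the last two terms is $u\sigma_a/\sqrt{(2r)!}$.

Finally, $\mathrm i^jh_{j,a}(z)$ is the $j$th central difference quotient at $0$, with step $2a$, of $\omega\mapsto e^{\mathrm i\omega z+\omega^2/2}$. Hence $h_{j,a}\to\mathrm{He}_j$ as $a\to0$, and $|h_{j,a}(z)|\le C_j(1+|z|)^j$ for $a\le1$. By dominated convergence, $\sigma_a\to p_r^2\sqrt{(2r)!}$. The bound becomes $\int p^2dH+up_r^2=\Lambda_{r,u}(H)$.

**Part (b).** If $H$ has fewer than $r$ support points, then $\Lambda_{r,u}(H)=H(\{0\})$ and $\nu=G_\delta$ suffices. Otherwise, the quadratic form $\int p^2dH+up_r^2$ is positive definite on polynomials of degree at most $r$.

Fix $0<b<\Lambda_{r,u}(H)$. The form
$$\int p^2dH+up_r^2-b\,p(0)^2$$
is at least $1-b/\Lambda_{r,u}(H)$ times the previous one, so it is also positive definite. It remains so if we replace $u$ by a slightly smaller $u'>0$, and $H$ by its conditional law $H_B$ on $[-B,B]$ for any large enough $B$.

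The matrix of the resulting form is a Hankel matrix. Its entries are the moments of $H_B$, except that the moment of order $0$ is lowered by $b$ and the moment of order $2r$ is raised by $u'$. Every positive definite Hankel matrix is the moment matrix of a finitely supported positive measure on $\mathbb R$ (Curto and Fialkow, 1991). Adding an atom of mass $b$ at zero gives a probability measure $H'$ such that:

- $H'(\{0\})\ge b$;
- $H'$ and $H_B$ have the same moments up to order $2r-1$;
- the moment of order $2r$ of $H'$ exceeds that of $H_B$ by $u'$.

Let $m$ and $m'$ be the densities of $\delta\vartheta+N(0,1)$ for $\vartheta\sim H_B$ and $\vartheta\sim H'$. Both mixing laws have bounded support. Taylor's theorem applied to $e^{\delta\vartheta z-\delta^2\vartheta^2/2}$ gives, for a constant $C$,
$$\frac{m'-m}{\varphi}=\frac{u'\delta^{2r}}{(2r)!}\mathrm{He}_{2r}(z)+O\big(\delta^{2r+1}e^{C|z|}\big),\qquad\frac{\min(m,m')}{\varphi}\ge e^{-C\delta(1+|z|)}.$$
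Using $x\log(x/y)-x+y\le(x-y)^2/(2\min(x,y))$ and dominated convergence, we get
$$\mathrm{KL}(m,m')\le\delta^{4r}\big((u')^2/c_r+o(1)\big).$$
This is at most $\varepsilon$ for small $\delta$.

Now replace the part of $H$ on $[-B,B]$ by $H([-B,B])\,H'$, and let $\nu$ be the result scaled by $\delta$. By joint convexity, $\mathrm{KL}(M,M_\nu)\le\varepsilon$. Hence $\liminf\ell_0(\varepsilon;G_\delta)\ge bH([-B,B])$. Let $B\to\infty$ and then $b\uparrow\Lambda_{r,u}(H)$. $\square$

### A.3 Two facts about lower averages

Let $G_{\delta,x}$ be the law of $\delta\vartheta$ given $X=x$. Let $H_{\mathcal C}$ be the law of $\vartheta$ given $(X,U)\in\mathcal C$. The maps $x\mapsto\ell_s(\varepsilon;G_{\delta,x})$ are universally measurable, since for $s>0$ their strict upper level sets are projections of Borel sets.

**Lemma 4.** *Fix $v\in(0,1)$.*

*(a) Let $L_\delta$ and $L$ be $[0,1]$-valued functions with $\liminf L_\delta(X)\ge L(X)$ almost surely. Then*
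$$\min_{|S|\ge vK}\frac1{|S|}\sum_{i\in S}L_\delta(X_i)\ge\overline L(v)-o_P(1).$$

*(b) If $u\ge0$ and $\tau_{r,u}(v)<a$, then there is a union $\mathcal A$ of cells of one level, each of positive probability, such that*
$$\mathbb P(\mathcal A)>v,\qquad\sum_{\mathcal C\subseteq\mathcal A}\mathbb P(\mathcal C)\Lambda_{r,u}(H_{\mathcal C})<a\,\mathbb P(\mathcal A).$$

*Proof.* (a) Let $c$ be a $v$-quantile of $L(X)$, so that $\overline L(v)=c-\mathbb E[(c-L)_+]/v$. Each average in the statement is at least
$$c-\frac1{vK}\sum_{i\le K}\big[(c-L(X_i))_++(L(X_i)-L_\delta(X_i))_+\big].$$
Apply the law of large numbers to the first summand. The second has mean tending to zero by bounded convergence.

(b) Let $L=\Lambda_{r,u}(H_X)$. Since $\overline L$ is continuous and $U$ breaks ties, there is a Borel set $\mathcal A\subseteq[0,1]^2$ with $\mathbb P(\mathcal A)>v$ and $\mathbb E[(L-a)\mathbf 1_{\mathcal A}]<0$. By approximation in measure, we may take $\mathcal A$ to be a finite union of cells.

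Let $L_k=\Lambda_{r,u}(H_{\mathcal C})$, where $\mathcal C$ is the cell of level $k$ containing $(X,U)$. By martingale convergence, the moments of $H_{\mathcal C}$ converge almost surely to those of $H_X$. Since $\Lambda_{r,u}$ is an infimum of affine functions of these moments, $\limsup L_k\le L$. As $L_k\le1$, Fatou's lemma gives $\mathbb E[(L_k-a)\mathbf 1_{\mathcal A}]<0$ for large $k$. $\square$

### A.4 Proof of Theorem 3

**FDR control.** The expected number of queries is $K\pi=n$. Fix $\mathbf X$, $\boldsymbol\theta$ and the $U_i$. By (6), $\widehat\mu_j(\mathcal C)$ has mean $\mu_j(\mathcal C)=\sum_{i\in\mathcal C}\sin^j\theta_i$. Its variance is at most $|\mathcal C|e^{j^2}/\pi$, and its centered summands are independent and bounded by $2e^{j^2/2}/\pi$. Bernstein's inequality gives
$$\mathbb P\big(|\widehat\mu_j(\mathcal C)-\mu_j(\mathcal C)|>d_j(\mathcal C)\big)\le2e^{-y}=\eta\,2^{-j}8^{-k}.$$
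These bounds sum to at most $\eta$ over all $j$, all $k$ and the $4^k$ cells of level $k$.

For each polynomial $q$ in step 3, the number of nulls in $\mathcal C$ is at most $\sum_{i\in\mathcal C}q(\sin\theta_i)$. Outside an event of probability $\eta$, it is therefore at most $\widehat V(\mathcal C)$ for every cell, and then $\mathrm{FDP}\le\alpha-\eta$. Hence the FDR is at most $\alpha$.

**Part (a).** Take $\mathcal A$ from Lemma 4(b) with $u=0$ and $a=\alpha-\eta$. For each of its cells, let $p_{\mathcal C}$ attain $\Lambda_r(H_{\mathcal C})$, and use $q(x)=p_{\mathcal C}(x/\delta)^2$ in step 3. This level and this degree are eventually allowed, since $n\to\infty$.

The coefficients of $q$ are $O(\delta^{-2r})$. Both $d_j(\mathcal C)$ and $\widehat\mu_j(\mathcal C)-\mu_j(\mathcal C)$ are $O_P(K/\sqrt n)$. Thus
$$\frac{\widehat V(\mathcal C)}K\le\frac1K\sum_{i\in\mathcal C}p_{\mathcal C}\Big(\frac{\sin\delta\vartheta_i}\delta\Big)^2+O_P\Big(\frac1{\delta^{2r}\sqrt n}\Big)=\mathbb P(\mathcal C)\Lambda_r(H_{\mathcal C})+o_P(1).$$
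The last step uses dominated convergence and the law of large numbers. With probability tending to one, $\mathcal A$ meets the condition of step 4 and contains more than $vK$ hypotheses.

**Part (b).** We first prove a lemma that also serves for Proposition 1. The *enlarged experiment* has a single null parameter, with law $N(0,1)$, and one non-null parameter for every density on $\mathbb R$. It contains the Gaussian experiment.

**Lemma 5.** *In either experiment, suppose that $n\varepsilon\to0$ and $\liminf\ell_{1/2}(\varepsilon;G_{\delta,X})\ge L(X)$ almost surely, where $L$ takes values in $[0,1]$. Then all procedures with budget $n$ that control the FDR at level $\alpha$ in that experiment satisfy $\overline L(v)\limsup\mathbb P(|\mathcal R|\ge vK)\le\alpha$ in the weak-experiment model.*

*Proof.* Condition on $\mathbf X$. The model is then $\mathbb P_G$ with $G_i=G_{\delta,X_i}$. Write $\ell_i=\ell_{1/2}(\varepsilon;G_i)$. Choose $\nu_i$ with $D_{1/2}(M_{G_i},M_{\nu_i})\le\varepsilon$ and $a_i:=\nu_i(\Theta_0)\ge\ell_i-1/K$. Let $m_i'$ be the density of $M_{\nu_i}$.

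Under $\mathbb P_\nu$, the posterior null probability of $i$ given the transcript is $a_i$ if $i$ is unqueried, and $a_i\varphi(Z_i)/m_i'(Z_i)$ otherwise. We read $0/0$ as $0$. Let $F\in[0,1]$ be the average of these probabilities over $\mathcal R$, with $F=0$ if $\mathcal R$ is empty. FDR control gives $\mathbb E_\nu[F]\le\alpha$. By Lemma 2, $\mathbb E_G[F]\le\alpha+\sqrt{n\varepsilon}$.

For every $i$, queried or not, let $\Delta_i=|a_i\varphi(Z_i)/m_i'(Z_i)-a_i|\le1$. Then $\mathbb E_\nu[\Delta_i]\le2\,\mathrm{TV}(\varphi,M_{\nu_i})$, and so
$$\mathbb E_G[\Delta_i]\le2\,\mathrm{TV}(\varphi,M_{G_i})+3\sqrt\varepsilon\le2\delta\,\mathbb E\big[|\vartheta_i|\,\big|\,X_i\big]+3\sqrt\varepsilon .$$

Let $\zeta(\mathbf X)$ be the smallest average of the $\ell_i$ over sets of size at least $vK$. When $|\mathcal R|\ge vK$, we have $F\ge\zeta(\mathbf X)-1/K-\sum_i\Delta_i/(vK)$. Therefore
$$\zeta(\mathbf X)\,\mathbb P(|\mathcal R|\ge vK\mid\mathbf X)\le\alpha+\sqrt{n\varepsilon}+\frac1K+\frac1{vK}\sum_i\Big(2\delta\,\mathbb E\big[|\vartheta_i|\,\big|\,X_i\big]+3\sqrt\varepsilon\Big).$$
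The right side has expectation $\alpha+o(1)$. Lemma 4(a) gives $\zeta(\mathbf X)\ge\overline L(v)-o_P(1)$, and the claim follows. $\square$

Now take $\varepsilon=\delta^{2r}/\sqrt n$. Then $n\varepsilon\to0$ and $\varepsilon/\delta^{4r}\to\infty$, so Lemma 3(b) applies with every $u$. Letting $u\to\infty$ and using $\ell_{1/2}\ge\ell_0$, we get
$$\liminf\ell_{1/2}(\varepsilon;G_{\delta,X})\ge\Lambda_{r-1}(H_X).$$
Lemma 5 completes the proof of part (b). $\square$

### A.5 Proof of Theorem 4

Write $n=cn^*$.

**Attaining the limit when $c>1$.** Choose $u<u_*$ and $s\in(0,1/2]$ with $(1-s)u^2\ge u_*^2/c$. Then $\tau_{r,u}(v)<\alpha$. Take $\mathcal A$ from Lemma 4(b) with $a=\alpha$. Choose $\beta\to0$ with $\log(1/\beta)=o(\log(1/\eta))$.

Run Algorithm 1 with $S$ the set of hypotheses in $\mathcal A$, and with $G_i$ the law of $\delta\vartheta$ given the cell of $i$. Conditionally on the cell labels, the model is $\mathbb P_G$. The algorithm's radius satisfies
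$$\frac{\varepsilon}{\delta^{4r}}\to\frac{u_*^2}{c\,c_r}\le\frac{(1-s)u^2}{c_r}.$$
By Lemma 3(a) and the law of large numbers,
$$\frac1K\sum_{i\in S}\ell_s(\varepsilon;G_i)\le\sum_{\mathcal C\subseteq\mathcal A}\mathbb P(\mathcal C)\Lambda_{r,u}(H_{\mathcal C})+o_P(1).$$
The sum on the right is below $\alpha\mathbb P(\mathcal A)$. Also, $|S|/K\to\mathbb P(\mathcal A)>v$ and $n=o(K)$. The condition of Theorem 1 therefore holds with probability tending to one, and the procedure succeeds.

**Attaining the limit when $c\le1$.** Fix $c'\in(0,c)$. With probability $c'$, run the above procedure with budget $(c/c')n^*$, and otherwise output $\emptyset$. This is $(\alpha,\eta)$-valid and has budget $cn^*$. It makes at least $vK$ discoveries with probability tending to $c'$. Let $c'\uparrow c$.

**The upper bound.** Fix $u>u_*$, so that $\tau_{r,u}(v)>\alpha$. Set $\varepsilon=u^2\delta^{4r}/c_r$. By Lemmas 3(b) and 4(a), there is a $\gamma>0$ such that, with probability tending to one,
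$$\sum_{i\in S}\ell_0(\varepsilon;G_{\delta,X_i})\ge(\alpha+\gamma)|S|\quad\text{for all }S\text{ with }|S|\ge vK.$$
By Markov's inequality, the number of queries is $o_P(K)$, uniformly over procedures with budget $n$. Outside an event of vanishing probability, $|\mathcal R|\ge vK$ therefore implies the event $B_0$ of Theorem 2. Applying that theorem conditionally on $\mathbf X$ gives
$$\mathbb P(|\mathcal R|\ge vK)\le\frac{n\varepsilon+\log2}{\log(1/(2\eta))}+o(1)\longrightarrow\frac{c\,u^2}{u_*^2}.$$
Let $u\downarrow u_*$. $\square$

### A.6 Proof of Proposition 1

A null-calibrated procedure controls the FDR in the enlarged experiment. Take $\varepsilon=\delta/n$, so that $n\varepsilon\to0$ and $\log(1/\varepsilon)=o(\delta^{-2})$. By Lemma 5, it suffices to show that $\ell_{1/2}(\varepsilon;G_{\delta,x})\to1$ for each $x$.

Fix $\kappa\in(0,1/3)$, and choose $B>0$ with $H_x([-B,B])\ge1-\kappa$. Let $m$ be the density of $M_{G_{\delta,x}}$. For small $\delta$ and $|z|\le\kappa/(\delta B)$,
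$$m(z)/\varphi(z)\ge(1-\kappa)e^{-\delta B|z|-\delta^2B^2/2}\ge1-3\kappa .$$
Define $m'=\max\{m,(1-3\kappa)\varphi\}/(1+\omega)$, where $\omega$ makes $m'$ a density. The Gaussian tail bound gives
$$0\le\omega\le2\exp\big(-\kappa^2/(2\delta^2B^2)\big),$$
so $\omega\le\varepsilon$ for small $\delta$.

The density $m'$ is a mixture of $\varphi$, with weight $(1-3\kappa)/(1+\omega)$, and another density. Moreover, $\mathrm{KL}(m,m')\le\log(1+\omega)\le\varepsilon$. Hence $\liminf\ell_{1/2}(\varepsilon;G_{\delta,x})\ge1-3\kappa$. Let $\kappa\to0$. $\square$
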